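\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Revenue Guarantee for Real-Time Energy Storage Operation Based on Exchanging Two Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy storage (ES) can trade without price forecasts by minimizing a drift-plus-penalty term in each period. Xie and Chen showed that exact minimization respects the state-of-charge limits and, for independent and identically distributed prices, comes within an explicit gap of the offline revenue. Their proof relies on an existence theorem for near-optimal stationary randomized policies. This paper proves the full result from first principles. First, feasibility is obtained from two inequalities, without case analysis. Second, the revenue guarantee is obtained from one observation: the expected optimal value of the online problem does not change when the current price is exchanged for a later one. This gives a single inequality with two time indices, and averaging over each index finishes the proof. No relaxed problem, stationary policy, or dual function is introduced. The same argument covers exchangeable prices and, with one more line, multiplies the gap by the round-trip efficiency. An analytical case shows that the resulting constant is the best possible.
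\end{abstract}

\begin{IEEEkeywords}
energy storage, Lyapunov optimization, drift-plus-penalty, performance guarantee, exchangeability
\end{IEEEkeywords}

\section*{Nomenclature}
\subsection{Abbreviations}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
\item[ES] Energy storage
\item[SoC] State of charge
\item[i.i.d.] Independent and identically distributed
\end{IEEEdescription}

\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
\item[$\tau$] Duration of a period
\item[$P^{max}$] Power rating
\item[$\eta^c$/$\eta^d$] Efficiency of charging/discharging, in $(0,1]$
\item[$a$/$b$] Largest one-period rise/fall of the stored energy
\item[$\underline{E}$/$\overline{E}$] Smallest/largest admissible stored energy
\item[$\underline{\gamma}$/$\overline{\gamma}$] Price floor/ceiling
\item[$E$, $V$] Offset and weight of the online strategy
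\end{IEEEdescription}

\subsection{Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssss}]
\item[$\gamma_t$] Electricity price plus emission price in period $t$
\item[$e_t$, $q_t$] Stored energy and virtual queue entering period $t$
\item[$x_t$] Change of the stored energy during period $t$
\item[$r_t$] Revenue in period $t$
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{S}{torage} operators in real-time markets have to decide when to charge and discharge before they know future prices. A basic question is how much revenue this ignorance costs. Xie and Chen \cite{xie} studied it for energy storage (ES) in a market that prices both electricity and carbon emissions. They derived a bidding curve from an online strategy that minimizes the exact, quadratic drift-plus-penalty term. Their main guarantee \cite[Theorem~2]{xie} bounds the long-run revenue loss of this strategy under independent and identically distributed (i.i.d.) prices. It builds on a feasibility result for the state of charge (SoC) \cite[Theorem~1]{xie}. Existing proofs of such guarantees follow two main routes.

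The first route goes through stationary policies. The SoC limits are relaxed to a stability condition. A theorem of Neely \cite{neelybook} then supplies a near-optimal randomized policy that looks only at the current price, called an $\omega$-only policy, and the online strategy is compared with it. This route was applied to data center batteries in \cite{urgaonkar} and to a general storage model in \cite{qin}, and it is the one taken in \cite{xie}. A streamlined treatment was given in \cite{neelysimple}, which optimizes over the closure of the set of achievable expectations. However, each version must first show that stationary policies do as well as arbitrary ones.

The second route goes through duality. The interpretation of queues as Lagrange multipliers was developed in \cite{huang}, and a drift inequality involving the dual function was used for closed queueing networks in \cite{kanoria}. For online allocation, Balseiro, Lu, and Mirrokni \cite{balseiro} expressed the conditional expected reward through a dual function and bounded the offline optimum by weak duality. Their method was adapted to battery degradation in \cite{umenberger}. This is the shortest earlier route that we know, and the closest to ours. However, it still brings in a second optimization problem, whose value has to be related to both the offline optimum and the online strategy.

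This paper compares the online strategy directly with an arbitrary feasible schedule. It makes two contributions.

\emph{1) A Direct Proof.} We prove both theorems of \cite{xie} for the whole parameter range and against schedules that know all future prices. The revenue guarantee comes from one inequality, obtained by exchanging the current price for a later one and then averaged twice. The proofs invoke no result from the works above.

\emph{2) The Sharp Constant.} The same proof shows that the gap in \cite{xie} can be multiplied by the round-trip efficiency. A separate example shows that no further reduction of the constant is possible. The first contribution does not depend on this one.

Section~\ref{sec:model} recalls the model and the strategy. Section~\ref{sec:main} states the guarantees and compares the proofs. Section~\ref{sec:case} gives the extremal example, and Section~\ref{sec:conclusion} concludes. The emission allocation and bidding curve of \cite{xie} play no role in the two theorems and are not treated here.

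\section{Energy Storage Operation Model}
\label{sec:model}

The model and strategy in this section are those of \cite{xie}. We drop the ES index and use the change of the stored energy as the only decision variable. We write $[y]^+\triangleq\max\{y,0\}$.

\subsection{Offline Benchmark}

In each period, the ES chooses charging and discharging powers $p^c,p^d\in[0,P^{max}]$ with $p^cp^d=0$. These choices correspond one-to-one to the increments $x=p^c\tau\eta^c-p^d\tau/\eta^d$ in $[-b,a]$, where
\begin{align}
a\triangleq P^{max}\tau\eta^c\;\le\; b\triangleq P^{max}\tau/\eta^d. \nonumber
\end{align}
At price $\gamma$, the revenue $\gamma(p^d-p^c)\tau$ equals
\begin{align}
r(\gamma,x)\triangleq-\gamma\max\{x/\eta^c,\ \eta^d x\}. \nonumber
\end{align}

Fix an initial energy $e_1\in[\underline{E},\overline{E}]$. A \emph{feasible schedule} is any sequence of random variables $\tilde{x}_1,\tilde{x}_2,\dots$ in $[-b,a]$ whose energy levels, given by $\tilde{e}_1=e_1$ and $\tilde{e}_{u+1}=\tilde{e}_u+\tilde{x}_u$, stay in $[\underline{E},\overline{E}]$. It may be randomized and may depend on future prices. With $\tilde{r}_u\triangleq r(\gamma_u,\tilde{x}_u)$, its value is
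\begin{align}
\label{eq:value}
\tilde{v}\triangleq\limsup_{N\to\infty}\frac{1}{N}\sum_{u=1}^{N}\mathbb{E}[\tilde{r}_u].
\end{align}
The offline optimum $v_0^*$ is the supremum of $\tilde{v}$ over all feasible schedules.

\subsection{Real-Time Operation Strategy}

Choose parameters $E$ and $V>0$, and let $q_t\triangleq e_t-E$. Having seen $\gamma_t$, the strategy solves the problem
\begin{align}
\label{eq:online}
M(q,\gamma)\triangleq\min_{-b\le x\le a}\left\{qx+x^2/2-Vr(\gamma,x)\right\}
\end{align}
at $(q,\gamma)=(q_t,\gamma_t)$. It applies the minimizer $x_t$, earns $r_t\triangleq r(\gamma_t,x_t)$, and moves to $e_{t+1}=e_t+x_t$. This is problem \textbf{P2} of \cite{xie}. Since $q_{t+1}=q_t+x_t$, its optimal value is the drift-plus-penalty term
\begin{align}
\label{eq:dpp}
M(q_t,\gamma_t)=(q_{t+1}^2-q_t^2)/2-Vr_t.
\end{align}

For $\gamma\ge0$, the objective in \eqref{eq:online} is strictly convex. Its slope is $x+q+V\gamma/\eta^c$ for $x>0$ and $x+q+V\gamma\eta^d$ for $x<0$. Locating the sign change of the slope and clipping to $[-b,a]$ gives
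\begin{align}
x_t={}&\min\{a,\,[-q_t-V\gamma_t/\eta^c]^+\} \nonumber\\
\label{eq:strategy}
&-\min\{b,\,[q_t+V\gamma_t\eta^d]^+\},
\end{align}
where at most one of the two terms is nonzero. Converted back to power, \eqref{eq:strategy} is the five-branch strategy of \cite{xie}.

\section{Feasibility and Revenue Guarantees}
\label{sec:main}

\subsection{Main Results}

Problem \eqref{eq:online} ignores the SoC limits, so we first check that they hold.

\begin{theorem}[Xie and Chen]
\label{thm:feasible}
Suppose that all prices lie in $[\underline{\gamma},\overline{\gamma}]$, where $0\le\underline{\gamma}<\overline{\gamma}\eta^c\eta^d$, and that
\begin{subequations}
\label{eq:range}
\begin{align}
\label{eq:range-V}
&0<V\le\frac{\eta^c(\overline{E}-\underline{E})}{\overline{\gamma}\eta^c\eta^d-\underline{\gamma}},\\
\label{eq:range-E}
&\underline{E}+V\overline{\gamma}\eta^d\le E\le\overline{E}+V\underline{\gamma}/\eta^c.
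\end{align}
\end{subequations}
Then strategy \eqref{eq:strategy} keeps $e_t\in[\underline{E},\overline{E}]$ for every $t$.
\end{theorem}

Appendix~\ref{app:feasible} proves this by noting that the ES never adds more than its free capacity and never removes more than its usable energy. The upper bound in \eqref{eq:range-V} only says that the interval in \eqref{eq:range-E} is nonempty.

The main theorem concerns the average expected revenue $v_T\triangleq\frac{1}{T}\sum_{t=1}^T\mathbb{E}[r_t]$ of the strategy.

\begin{theorem}[Xie and Chen]
\label{thm:performance}
In the setting of Theorem~\ref{thm:feasible}, let the prices be i.i.d. Then every limit point $v^*$ of the sequence $(v_T)_{T\ge1}$ satisfies
\begin{align}
\label{eq:main}
v_0^*-\frac{(P^{max}\tau)^2}{2V(\eta^d)^2}\le v^*\le v_0^*.
\end{align}
\end{theorem}

Appendix~\ref{app:performance} contains the complete proof, and its idea is as follows. The natural attempt is to substitute a competitor's action $\tilde{x}_t$ into \eqref{eq:online} in period $t$. This leaves the sum $\sum_t q_t\tilde{x}_t$, which does not telescope because $q_t$ varies. We instead keep $q_t$ fixed, exchange $\gamma_t$ for a later price $\gamma_u$, and substitute $\tilde{x}_u$. The exchange costs nothing in expectation. Now $\sum_u q_t\tilde{x}_u$ telescopes in $u$, and the drift in \eqref{eq:dpp} telescopes in $t$.

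\emph{Remark:} The time averages in \cite{xie} are written as limits. Our statement includes that case without presuming that the limits exist. Moreover, \eqref{eq:main} remains true if $v_0^*$ is taken over any smaller class of schedules containing the online strategy, such as the causal ones.

\subsection{Extensions}

The proof uses each of its hypotheses in only one place, which gives the following strengthenings.

\begin{proposition}
\label{prop:extensions}
Theorem~\ref{thm:performance} remains valid under any combination of the following changes.
\begin{itemize}
\item[a)] The prices are only exchangeable, i.e., their joint law is invariant under finite permutations.
\item[b)] The competing schedules need only satisfy $\mathbb{E}[|\tilde{e}_N|]/N\to0$ in place of the SoC limits.
\item[c)] The gap $b^2/(2V)$ in \eqref{eq:main} is replaced by
\begin{align}
\label{eq:sharp}
\frac{ab}{2V}=\eta^c\eta^d\cdot\frac{(P^{max}\tau)^2}{2V(\eta^d)^2}.
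\end{align}
\end{itemize}
\end{proposition}

These claims are verified in Appendix~\ref{app:extensions}. Part b) recovers the comparison with the relaxed optimum that appears inside the proof in \cite{xie}.

\subsection{Comparison with Existing Proofs}

TABLE~\ref{table:compare} lists what each route needs for Theorem~\ref{thm:performance}. All three end by telescoping the drift, a step that belongs to standard Lyapunov optimization \cite{neelybook}.

\begin{table}[!ht]
\scriptsize
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{3pt}
\caption{Ingredients of the Three Proofs}
\label{table:compare}
\centering
\begin{tabular}{lccc}
\hline
 & Stationary policy & Duality & This paper\\
\hline
Auxiliary problem & Relaxed problem & Lagrangian & None\\
Intermediate benchmark & $\omega$-only policy & Dual function & None\\
Policy existence theorem & Needed & Not needed & Not needed\\
Probabilistic step & Conditioning & Conditioning & Equality in law\\
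\hline
\end{tabular}
\end{table}

Relative to \cite{xie}, we dispense with the relaxed problem, the existence theorem for $\omega$-only policies, the proof that such a policy has zero mean increment, and the limit in its optimality tolerance.

For a fair comparison with duality, the stopping time in \cite{balseiro} should be disregarded, since it handles a finite budget that is absent here. What remains is to define $D(\mu)=\mathbb{E}[\max_x\{r(\gamma_1,x)-\mu x\}]$, prove $v_0^*\le D(\mu)$, and condition on the past to reach $D(q_t/V)$. One must also relate this Lagrangian problem to \eqref{eq:online}, because $x_t$ need not solve it. Our proof keeps the idea behind weak duality, namely that a fixed multiplier cancels along a feasible schedule. It applies that idea within \eqref{eq:online} itself, so these steps reduce to the single chain \eqref{eq:exchange}. Since the chain never passes through a benchmark computed from the marginal price law, it does not require independence.

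Direct comparison with policies that see the future also appears in Neely's universal scheduling \cite{neelyuniversal}. There, the queue is approximated by its value at the start of a frame, at a cost that grows with the frame length. That analysis applies to arbitrary inputs. Under the present assumptions, the exchange lets us hold the queue fixed indefinitely at no cost.

\section{Case Study}
\label{sec:case}

We use an analytical case to test the constant in \eqref{eq:sharp}. Fix any $P^{max}$, $\tau$, $\eta^c$, $\eta^d$, and $V$. For $0<c<C$, set
\begin{align}
\underline{E}=0,\quad \overline{E}=E=e_1=C,\quad \underline{\gamma}=0,\quad \overline{\gamma}=\frac{C}{V\eta^d}. \nonumber
\end{align}
Then \eqref{eq:range} holds with $V$ at its upper bound, which is the tuning recommended in \cite{xie}. Let the i.i.d. prices equal $0$ with probability $b/(a+b)$ and $c/(V\eta^d)$ with probability $a/(a+b)$.

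\begin{proposition}
\label{prop:tight}
In this case, every limit point $v^*$ of $(v_T)_{T\ge1}$ satisfies
\begin{align}
\label{eq:tight}
v_0^*-v^*\ge\frac{ab}{2V}\left(\frac{2c}{2c+a+b}-\frac{c}{C}\right).
\end{align}
\end{proposition}

The calculation is in Appendix~\ref{app:tight}. The loss arises because the online strategy uses only a band of width $c$ out of the capacity $C$. The factor in parentheses tends to $1$ as $c\to\infty$ and $C/c\to\infty$. Hence no gap that depends only on $P^{max}$, $\tau$, $\eta^c$, $\eta^d$, and $V$ can be smaller than \eqref{eq:sharp}.

\section{Conclusion}
\label{sec:conclusion}

This paper gives a self-contained proof of the feasibility and revenue guarantees of Xie and Chen. Three points emerge:
\begin{itemize}
\item Exchanging two prices allows the online strategy to be compared directly with any offline schedule.
\item The guarantee needs only exchangeable prices.
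\item The sharp gap is the original one multiplied by the round-trip efficiency.
\end{itemize}

\appendices

\section{Proof of Theorem \ref{thm:feasible}}
\label{app:feasible}

By \eqref{eq:range-E}, we have $E-V\gamma_t/\eta^c\le\overline{E}$ and $E-V\gamma_t\eta^d\ge\underline{E}$. If $e_t\in[\underline{E},\overline{E}]$, then \eqref{eq:strategy} gives
\begin{align}
x_t&\le[E-e_t-V\gamma_t/\eta^c]^+\le\overline{E}-e_t, \nonumber\\
-x_t&\le[e_t-E+V\gamma_t\eta^d]^+\le e_t-\underline{E}. \nonumber
\end{align}
Thus $e_{t+1}\in[\underline{E},\overline{E}]$, and induction applies. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:performance}}
\label{app:performance}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

By Theorem~\ref{thm:feasible}, the online strategy is a feasible schedule, so $v^*\le v_0^*$. The same theorem and the continuity of $M$ make all random variables below bounded.

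Fix any feasible schedule $(\tilde{x}_u)$, and let $u\ge t$. Since $q_t$ is a function of $\gamma_1,\dots,\gamma_{t-1}$, the pairs $(q_t,\gamma_t)$ and $(q_t,\gamma_u)$ have the same law. Substituting $x=\tilde{x}_u$ into the minimum \eqref{eq:online}, outcome by outcome, and using $\tilde{x}_u^2\le b^2$, we get
\begin{align}
\mathbb{E}[M(q_t,\gamma_t)]&=\mathbb{E}[M(q_t,\gamma_u)] \nonumber\\
\label{eq:exchange}
&\le\mathbb{E}[q_t\tilde{x}_u]+b^2/2-V\mathbb{E}[\tilde{r}_u].
\end{align}

Average over $u=t,\dots,N$ and take the lower limit as $N\to\infty$. The sum $\sum_{u=t}^N q_t\tilde{x}_u=q_t(\tilde{e}_{N+1}-\tilde{e}_t)$ is bounded, so its contribution vanishes. By \eqref{eq:dpp} and \eqref{eq:value}, what remains is
\begin{align}
\mathbb{E}[q_{t+1}^2-q_t^2]/2-V\mathbb{E}[r_t]\le b^2/2-V\tilde{v}. \nonumber
\end{align}

Average over $t=1,\dots,T$ and use $q_{T+1}^2\ge0$ to obtain
\begin{align}
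v_T\ge\tilde{v}-\frac{b^2}{2V}-\frac{q_1^2}{2VT}. \nonumber
\end{align}
Taking the supremum over schedules and letting $T\to\infty$ proves \eqref{eq:main}, because $b=P^{max}\tau/\eta^d$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:extensions}}
\label{app:extensions}

a) Swapping $\gamma_t$ and $\gamma_u$ preserves the joint law of exchangeable prices and leaves $q_t$ unchanged. So the equality in \eqref{eq:exchange} still holds.

b) Since $q_t$ and $\tilde{e}_t$ are bounded for fixed $t$, the weaker condition still gives $\mathbb{E}[q_t(\tilde{e}_{N+1}-\tilde{e}_t)]/N\to0$.

c) For $x\in[-b,a]$, the inequality $(a-x)(x+b)\ge0$, familiar from the Bhatia--Davis variance bound \cite{bhatia}, reads $x^2\le ab+(a-b)x$. Use it in place of $x^2\le b^2$. On the right side of \eqref{eq:exchange}, $b^2$ becomes $ab$ and the coefficient of $\tilde{x}_u$ becomes $q_t+(a-b)/2$. This coefficient is bounded and does not depend on $u$, so the rest of the proof is unchanged. \hfill$\blacksquare$

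\section{Proof of Proposition \ref{prop:tight}}
\label{app:tight}
\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}

Let $\xi_t=a$ when $\gamma_t=0$, and $\xi_t=-b$ otherwise. Then $\mathbb{E}[\xi_t]=0$ and $\mathbb{E}[\xi_t^2]=ab$. For $0<k\le C$, let $S_k$ be the feasible schedule with stored energy $C+z_t$, where
\begin{align}
z_1=0,\quad z_{t+1}=\min\{0,\max\{-k,\,z_t+\xi_t\}\}. \nonumber
\end{align}
For $q_t\in[-c,0]$, formula \eqref{eq:strategy} gives $x_t=\min\{a,-q_t\}$ at the zero price and $x_t=-\min\{b,q_t+c\}$ at the positive price. Hence the online strategy is $S_c$.

We evaluate $S_k$ by squaring its recursion, a device from queueing theory \cite{kingman}. Define the blocked charge $A_t\triangleq[z_t+\xi_t]^+\le a$ and the blocked discharge $B_t\triangleq[-k-z_t-\xi_t]^+\le b$. If $A_t>0$, then $z_{t+1}=0$; if $B_t>0$, then $z_{t+1}=-k$. Therefore,
\begin{align}
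z_t+\xi_t&=z_{t+1}+A_t-B_t, \nonumber\\
(z_t+\xi_t)^2&=z_{t+1}^2+A_t^2+B_t^2+2kB_t. \nonumber
\end{align}
Write $\langle Y\rangle\triangleq\frac{1}{T}\sum_{t=1}^T\mathbb{E}[Y_t]$. Because $z_t$ is bounded and independent of $\xi_t$, averaging gives, as $T\to\infty$,
\begin{align}
\langle A\rangle&=\langle B\rangle+o(1), \nonumber\\
ab&=\langle A^2+B^2\rangle+2k\langle B\rangle+o(1). \nonumber
\end{align}
Since $0\le A_t^2+B_t^2\le aA_t+bB_t$, it follows that
\begin{align}
\label{eq:blocked}
\frac{ab}{2k+a+b}+o(1)\le\langle B\rangle\le\frac{ab}{2k}+o(1).
\end{align}

At the positive price, $S_k$ earns $(c/V)(b-B_t)$. At the zero price, it earns nothing and $B_t=0$. Its average expected revenue is thus
\begin{align}
\frac{c}{V}\left(\frac{ab}{a+b}-\langle B\rangle\right). \nonumber
\end{align}
The upper bound in \eqref{eq:blocked} with $k=C$ bounds $v_0^*$ from below. The lower bound with $k=c$ bounds $v^*$ from above. Subtracting gives \eqref{eq:tight}. \hfill$\blacksquare$

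\end{document}
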